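# Nesterov acceleration only pays for noise in curved directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If unbiased gradient estimates have variance at most $\sigma^2\|\nabla f\|^2$, accelerated methods such as AGNES halve the error on an $L$-smooth, $\mu$-strongly convex function with $O((1+\sigma^2)\sqrt{L/\mu})$ samples. This charges all of the noise at the largest curvature. We replace the bound by $\sup_{\mu\le\nu\le L}(1+\sigma_\nu^2)\sqrt{\nu/\mu}$, where $\sigma_\nu^2$ measures the noise in directions of curvature above $\nu$. A nested version of AGNES attains this up to a factor $(L/\mu)^{o(1)}$. The curved directions are unknown and may vary from point to point. In the convex case we prove the analogous guarantee, and a lower bound for span methods that matches it up to the subpolynomial factor. Applications include dimension-free acceleration from directional derivatives and a near-linear parallel speedup for accelerated coordinate descent, both for non-quadratic objectives.

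## 1 Introduction

Many large-scale optimizers never see a full gradient. They work with a few partial derivatives, a random directional derivative, or a minibatch estimate. The resulting error is often *multiplicative*: its variance is at most $\sigma^2\|\nabla f\|^2$, where $\sigma^2$ can be as large as the dimension.

Gupta, Siegel and Wojtowytsch (2024) proved that their method AGNES accelerates for every $\sigma$. As in the earlier result of Vaswani et al. (2019), the price is a factor $1+\sigma^2$. In the worst case this is the cost of averaging the noise away before every step of Nesterov's method.

The bound does not distinguish where the noise points. In their Appendix A, Gupta et al. test isotropic noise on quadratics with very different spectra and report comparable behavior. Yet a random displacement along a flat direction hardly changes the objective on average, so it should be cheap. For a quadratic, this can be studied one eigenspace at a time. A general convex function has no fixed eigenspaces, and a direction that is flat now may be steep later.

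We show that flat noise is cheap nonetheless. Our results are as follows.

1. We define a *noise profile* $(\sigma_\nu^2)_{\nu>0}$ for every smooth convex objective with multiplicative noise. We give an algorithm whose complexity depends on the noise only through this profile (Theorems 2 and 3).
2. In the convex case, this complexity is optimal among span methods for every profile, up to a subpolynomial factor (Theorem 4). AGNES with constant parameters can be polynomially slower than our method (Theorem 1).
3. With random directional derivatives in dimension $m$, the classical complexity $m\sqrt{L/\mu}$ improves to $\sup_x\operatorname{tr}\big(\nabla^2f(x)^{1/2}\big)/\sqrt\mu$, up to the same factor. If the Hessian eigenvalues decay like $k^{-2}$, then $n$ scalar queries give error $n^{-2+o(1)}$, uniformly in $m$.
4. Accelerated coordinate descent can be parallelized with near-linear speedup until it reaches the iteration count of Nesterov's method with full gradients. No separability or sparsity is needed.

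## 2 Literature Review

**Acceleration with multiplicative noise.** Besides the works above, see Hermant et al. (2025) and Yu et al. (2026). Mishkin et al. (2024) ask whether the linear dependence on $1+\sigma^2$ is tight. Finer results are available for least squares (Jain et al., 2018; Liu and Belkin, 2020; Garg and Dereziński, 2026; Morwani et al., 2026), and for sampling noise in generalized linear models (Chen et al., 2026).

**Coordinate and derivative-free methods.** Accelerated coordinate descent (Nesterov, 2012) halves the error with $O(\sum_i\sqrt{L_i/\mu})$ partial derivatives, where $L_i$ are the coordinate smoothness constants (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). For strongly coupled coordinates, its parallel versions guarantee only a square-root speedup (Fercoq and Richtárik, 2015; Hanzely and Richtárik, 2019).

Nesterov and Spokoiny (2017) obtain the complexity $m\sqrt{L/\mu}$ with random directions. Malladi et al. (2023) replace $m$ by an effective rank, without acceleration. Closest to our third result are Yue et al. (2023). They single out the trace of the square root of the Hessian and state the corresponding complexity for quadratics. Beyond quadratics they assume a Lipschitz Hessian, and their bounds still contain the dimension.

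**Proximal and multilevel methods.** Each level of our algorithm is an inexact accelerated proximal point method (Güler, 1992; Lin et al., 2015). Updating the momentum with the gradient at the approximate proximal point follows Monteiro and Svaiter (2013). Asi et al. (2021) use proximal estimates with small bias. Davis and Drusvyatskiy (2019) analyze stochastic methods through Moreau envelopes, and Ghadimi and Lan (2013) return a random iterate. Recursion over curvature scales appears in Kelner et al. (2022) for sums of non-interacting functions, and in Dereziński and Sidford (2025) for linear systems.

The new ingredients here are a notion of proximal accuracy that does not bound the size of the error (Definition 7), and an inequality that absorbs flat noise (Lemma 9).

## 3 Algorithm and Convergence Guarantees

### 3.1 Assumptions

For $f:\mathbb R^m\to\mathbb R$ and $\nu>0$, the Moreau envelope is
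$$f_\nu(y)=\min_x\Big\{f(x)+\frac\nu2\|x-y\|^2\Big\}.$$
We make three assumptions.

1. The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.
2. The estimator $g(x,\omega)=\nabla f(x)+\xi(x,\omega)$ is measurable, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2\|\nabla f(x)\|^2$ for some finite $\sigma$. A *sample* evaluates $g$ at one point with a fresh independent $\omega$.
3. The family $(\sigma_\nu^2)_{\nu>0}$ is a *noise profile*. This means that $\sigma_\nu^2$ is nonincreasing in $\nu$, that $\nu\sigma_\nu^2$ is nondecreasing, and that for all $x,y\in\mathbb R^m$ and $t\in\mathbb R$,
$$\mathbb E f_\nu\big(y+t\,\xi(x,\omega)\big)\le f_\nu(y)+\frac{\nu t^2}{2}\,\sigma_\nu^2\,\|\nabla f(x)\|^2.\tag{1}$$

The third assumption excludes no problem. Since $f_\nu$ is $\nu$-smooth, the constant $\sigma^2$ is always a profile. For a quadratic with Hessian $H$, condition (1) reads
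$$\mathbb E\langle\xi,H(H+\nu I)^{-1}\xi\rangle\le\sigma_\nu^2\|\nabla f(x)\|^2,$$
so it discounts directions of curvature below $\nu$. Section 4 computes profiles for non-quadratic objectives.

Our bounds involve only the quantity
$$\mathcal C(\lambda)=\sup_{\lambda\le\nu\le L}\,(1+\sigma_\nu^2)\sqrt{\nu/\lambda},\qquad 0<\lambda\le L.$$
The constant profile gives the AGNES complexity $\mathcal C(\mu)=(1+\sigma^2)\sqrt{L/\mu}$. The total noise level $\sigma$ is used only to ensure integrability.

### 3.2 AGNES with Noise in Flat Directions

AGNES starts from $v_0=0$ and iterates
$$x_n'=x_n+\alpha v_n,\qquad x_{n+1}=x_n'-\eta g_n,\qquad v_{n+1}=\rho(v_n-g_n),\tag{2}$$
where $g_n=g(x_n',\omega_n)$. Retuning its constants does not yield the complexity $\mathcal C(\mu)$.

**Theorem 1 (AGNES, lower bound).** *Let $0<\mu<1$, $\kappa=1/\mu$ and $\gamma=\mu^{2/3}$. On $\mathbb R^3$, let*
$$f(x)=\tfrac12\langle x,\operatorname{diag}(1,\gamma,\mu)\,x\rangle,\qquad g=\nabla f+\gamma^{-1/4}Z\,(\partial_2f)\,e_2,$$
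*with $Z$ standard normal. This problem has a profile with $\mathcal C(\mu)\le\frac32\sqrt\kappa$. Run (2) from $(1,1,1)$ with constants $\alpha,\eta>0$ and $0<\rho<1$. If $\mathbb E\|x_n'\|^2=O((1-\delta)^{2n})$ for some $\delta\in(0,1)$, then $\delta\le6\kappa^{-2/3}$.*

The proof is in Appendix C.

### 3.3 Nested AGNES

We change (2) in three ways. The correction step becomes a recursive call. The gradient for the momentum is sampled after that call. Finally, the iterates are pulled toward their starting point.

Fix $0<\lambda\le L$ and a number of levels $J\ge1$. Set
$$\kappa=\frac L\lambda,\qquad \beta=10^{-3J-2},\qquad \theta=\Big(\frac\beta\kappa\Big)^{1/(2J)},\qquad\rho=1-\theta,$$
$$\lambda_j=\frac{\theta^{2j}L}{\beta},\qquad N=\Big\lceil\frac2\theta\log\frac{\kappa}{\theta\beta}\Big\rceil,\qquad b_j=1+\Big\lfloor\frac{8\sigma_{\lambda_j}^2}{\theta\beta}\Big\rfloor.\tag{3}$$
Then $\lambda_J=\lambda$. Write $\bar g_j(x)$ for the mean of a fresh batch of $b_j$ samples at $x$.

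> **Algorithm 1: Nested AGNES, $\mathsf P_j(y)$**
>
> If $j=0$, return $y-\bar g_0(y)/\lambda_0$.
>
> Otherwise set $x_0=y$ and $v_0=0$, and draw $K$ uniformly from $\{N+1,\dots,2N\}$. For $k=0,\dots,K-1$, compute
> $$x_k'=\rho x_k+\theta y+\frac{v_k}{\lambda_{j-1}},\qquad x_{k+1}=\mathsf P_{j-1}(x_k'),\qquad v_{k+1}=\rho\big(v_k-\bar g_j(x_{k+1})\big).$$
> Return $x_K$.

Every call uses fresh randomness. The method stores $O(J)$ vectors and only forms linear combinations of them.

**Theorem 2 (Nested AGNES, convex case).** *Under the assumptions of Section 3.1, for every $y\in\mathbb R^m$,*
$$\mathbb E f(\mathsf P_J(y))\le f(x)+\frac\lambda2\|x-y\|^2\qquad\text{for all }x\in\mathbb R^m.$$
*The call uses at most $\Gamma\,\mathcal C(\lambda)$ samples, grouped into at most $\Gamma\sqrt\kappa$ batches, where*
$$\Gamma=8(J+1)\,\beta^{-3/2}\,(\kappa/\beta)^{1/J}\,\big(7\log(\kappa/\beta)\big)^{J+1}.$$
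*For $\kappa\ge16$ and $J=\lceil\sqrt{\log\kappa/\log\log\kappa}\,\rceil$, we have*
$$\Gamma=\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)=\kappa^{o(1)}.$$

From now on we use this $J$, and $J=1$ if $\kappa<16$. The factor $\Gamma$ depends on neither the noise nor the dimension. If a minimizer lies within distance $R$ of $y$, the choice $\lambda=2\varepsilon/R^2$ gives any expected error $\varepsilon\le LR^2/2$. The theorem also covers objectives without minimizers.

**Theorem 3 (Nested AGNES, strongly convex case).** *Assume in addition that $f$ is $\mu$-strongly convex. Take $\lambda=\mu$ and $y_{t+1}=\mathsf P_J(y_t)$. Then*
$$\mathbb E[f(y_t)-\min f]\le2^{-t}\,\big(f(y_0)-\min f\big).$$
*Each step uses at most $\Gamma\,\mathcal C(\mu)$ samples in at most $\Gamma\sqrt{L/\mu}$ batches.*

Both theorems are proved in Appendix B.

**Remark (Batching).** If $\tau$ samples at a common point can be evaluated in parallel, one call takes at most
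$$\Gamma\Big(\sqrt{L/\lambda}+\mathcal C(\lambda)/\tau\Big)\tag{4}$$
rounds. The full profile need not be known. Given one number $\bar{\mathcal C}\ge\mathcal C(\lambda)$, replace $\sigma^2_{\lambda_j}$ in (3) by its upper bound $\bar{\mathcal C}\sqrt{\lambda/\min(\lambda_j,L)}-1$. The same proofs then apply with $\bar{\mathcal C}$ in place of $\mathcal C(\lambda)$.

A *span method* starts at $0$ and keeps its queries and its output in the span of the estimates received so far. It may be adaptive and randomized. Algorithm 1 with $y=0$ is an example.

**Theorem 4 (Optimality for every profile).** *Fix $0<\lambda\le L$, any family $(\sigma_\nu^2)$ with the two monotonicity properties, and $n<\mathcal C(\lambda)/2$. There is a problem satisfying Section 3.1 with this profile, with a minimizer $x^*\ne0$, on which the output $X$ of every span method with $n$ samples satisfies*
$$\mathbb Ef(X)-f(x^*)\ge\frac{\lambda\|x^*\|^2}{100}.$$

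The proof is in Appendix C. Since $\nu\sigma_\nu^2$ is nondecreasing, $\mathcal C(\lambda/50)\le50\,\mathcal C(\lambda)$. Theorems 2 and 4 therefore match up to a factor $\kappa^{o(1)}$.

### 3.4 Geometric Interpretation

AGNES adds every estimate to one long-lived velocity. When an iterate meets a steep wall, the gradient and its noise are both large. The wall reflects the true gradient, but the noise along the valley floor remains in the velocity.

In Algorithm 1, level $j$ samples only at points where the lower levels have already relaxed the steep directions. Its batches suppress noise down to curvature $\lambda_j$. Noise in flatter directions is left uncorrected, and it may carry the iterate far from the proximal point. This displacement has almost no bias and hardly changes the gradient, which is all that the next level needs.

Up to subpolynomial factors, level $j$ draws $\sqrt{\lambda_j/\lambda}$ batches of size $1+\sigma_{\lambda_j}^2$. The most expensive level determines $\mathcal C(\lambda)$.

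## 4 Motivation for Noise Profiles

In this section and the next, $f$ is $C^2$. No modulus of continuity of the Hessian enters the bounds. Define
$$\Pi_\nu(x)=\nabla^2f(x)\big(\nabla^2f(x)+\nu I\big)^{-1},\qquad d_\nu=\sup_x\operatorname{tr}\Pi_\nu(x).$$
The effective dimension $d_\nu$ is a soft count of the Hessian eigenvalues above $\nu$. It places no restriction on the eigenvectors.

**Lemma 5 (Noise profiles).** *Let $Z\sim\mathcal N(0,I_m)$. The following are noise profiles.*

- **(a) Arbitrary noise.** *If $\nabla^2f\preceq M$ everywhere for a fixed matrix $M$, then*
$$\sigma_\nu^2=\sup_{x:\,\nabla f(x)\ne0}\frac{\mathbb E\langle\xi,M(M+\nu I)^{-1}\xi\rangle}{\|\nabla f(x)\|^2}.$$
- **(b) Isotropic noise.** *If $g=\nabla f+\sigma\|\nabla f\|Z/\sqrt m$, then $\sigma_\nu^2=\sigma^2d_\nu/m$.*
- **(c) Directional derivatives.** *If $g=\langle\nabla f,Z\rangle Z$, then $\sigma_\nu^2=d_\nu+2$.*
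- **(d) Partial derivatives.** *If $\partial_{ii}f\le L_i$ and $g=(\partial_if)\,e_i/\pi_i$ with probability $\pi_i>0$, then*
$$\sigma_\nu^2=\max_i\frac{L_i}{\pi_i(L_i+\nu)}.$$

The proof is in Appendix D. In (a), the algorithm never uses $M$.

## 5 Applications

Let $L$ be the smallest Lipschitz constant of $\nabla f$, and put $T=\sup_x\operatorname{tr}\big(\nabla^2f(x)^{1/2}\big)$.

**Corollary 6.** *In cases (b), (c) and (d) of Lemma 5, with $\pi_i\propto\sqrt{L_i}$ in (d), Theorems 2 and 3 hold with, respectively,*
$$\mathcal C(\lambda)\le\frac{\sqrt L+\sigma^2T/(2m)}{\sqrt\lambda},\qquad \mathcal C(\lambda)\le\frac{4T}{\sqrt\lambda},\qquad \mathcal C(\lambda)\le\frac{\sqrt L+\frac12\sum_i\sqrt{L_i}}{\sqrt\lambda}.$$

*Proof.* Apply $c/(c+\nu)\le\frac12\sqrt{c/\nu}$ to each Hessian eigenvalue, or to each $L_i$. In (c), also use $\sqrt L\le T$. ∎

Table 1 compares the costs of halving the error in the strongly convex case.

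| Oracle and cost measure | Earlier bound for non-quadratic $f$ | This work, up to $\Gamma$ |
|---|---|---|
| Isotropic noise, samples | $(1+\sigma^2)\sqrt{L/\mu}$ | $\sqrt{L/\mu}+\sigma^2T/(m\sqrt\mu)$ |
| Directional derivatives, queries | $\sum_i\sqrt{L_i/\mu}$ | $T/\sqrt\mu$ |
| $\tau\le m$ coordinates per round, rounds | $\frac m\tau\sqrt{\bar L/\mu}+\sqrt{\frac m\tau}\sqrt{L/\mu}$ | $\frac m\tau\sqrt{\bar L/\mu}+\sqrt{L/\mu}$ |

*Table 1. Constants are omitted and $\bar L=\max_iL_i$. The earlier bounds are those of Gupta et al. (2024), Allen-Zhu et al. (2016), and Hanzely and Richtárik (2019). One always has $T\le\sum_i\sqrt{L_i}$, and the ratio can be of order $\sqrt m$.*

**An additive cost of noise.** Suppose that at every point at most $k$ Hessian eigenvalues exceed $2\mu$. Then $d_\nu\le k+2m\mu/\nu$. For isotropic noise with $\sigma^2\le m/k$, this gives
$$\mathcal C(\mu)\le2\sqrt{L/\mu}+2\sigma^2.$$
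The product in the AGNES bound has become a sum.

**Dimension-free acceleration.** Suppose the $k$-th largest Hessian eigenvalue is everywhere at most $Lk^{-s}$, with $s>1$. This holds for logistic regression if the second moment matrix of the features has that decay. Then
$$d_\nu\le\int_0^\infty\min\{1,Lt^{-s}/\nu\}\,dt=\frac{s}{s-1}(L/\nu)^{1/s}.$$
In case (c) we obtain $\mathcal C(\lambda)=O_s\big((L/\lambda)^{\max(1/2,\,1/s)}\big)$. Thus $n$ directional derivatives give expected error
$$LR^2\,n^{-\min(s,2)+o(1)},$$
uniformly in the dimension.

**Parallel coordinate descent.** By (4), the speedup is linear, up to $\Gamma$, for $\tau\le m\sqrt{\bar L/L}$. Since $L\le m\bar L$, this range always extends to at least $\sqrt m$. The earlier bound is linear only for $\tau\lesssim m\bar L/L$, which can be of order one.

**Limitations.** The factor $\Gamma$ is large at practical condition numbers, and we do not know whether it can be removed. We report no experiments and do not analyze finite-difference errors. Theorem 4 concerns the worst estimator with a given profile, so a particular estimator may admit faster methods. If the noise lies mainly in the steepest directions, as minibatch noise can, our bound does not improve on AGNES.

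## Appendix A: Background material and auxiliary results

### A.1 Moreau envelopes and approximate proximal points

We use the following standard facts (Bauschke and Combettes, 2017, Chapter 12). The minimizer $p$ in the definition of $f_\lambda(y)$ is the unique solution of $\nabla f(p)=\lambda(y-p)$. The envelope is convex, and its gradient $\nabla f_\lambda(y)=\nabla f(p)$ is $\lambda$-Lipschitz. In particular,
$$\nabla f_\lambda\big(x+\nabla f(x)/\lambda\big)=\nabla f(x)\qquad\text{for all }x.\tag{5}$$
If $f$ is $C^2$, the inverse function theorem shows that $f_\lambda$ is $C^2$, with
$$\nabla^2f_\lambda(y)=\lambda\,\Pi_\lambda(p).\tag{6}$$

In the lemmas below, $\l 

Fix $\lambda>0$ and $y$, let $p$ be as above, and put $q=\nabla f(p)=\lambda(y-p)$. For a point $x$, define
$$u=\nabla f(x)-q,\qquad w=\lambda(x-p),\qquad r=u+w=\nabla f(x)+\lambda(x-y),\qquad\mathcal E=\langle u,r\rangle.$$
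Convexity gives $\langle u,w\rangle\ge0$, so
$$\mathcal E=\|u\|^2+\langle u,w\rangle\ge\|u\|^2.\tag{7}$$

**Definition 7.** A randomized map $y\mapsto X$ is a *$(\lambda,\beta)$-solver* if, for every $y$, the point $X$ is square integrable and
$$\mathbb E\,\mathcal E(X)\le\beta\|q\|^2,\qquad\|\mathbb E\,r(X)\|^2\le\beta\|q\|^2.$$

No bound on $\mathbb E\|r(X)\|^2$ is required. In Lemmas 8–11, the numbers $\lambda,\beta,\theta$ are generic and need not be those of (3).

**Lemma 8.** *A $(\lambda,\beta)$-solver with $\beta\le1/100$ satisfies $\mathbb Ef(X)\le f_\lambda(y)$.*

*Proof.* By (7), we have $\mathbb E\langle u,w\rangle\le\beta\|q\|^2$ and
$$\|\mathbb Ew\|\le\|\mathbb Er\|+\|\mathbb Eu\|\le2\sqrt\beta\,\|q\|.$$
Convexity then yields
$$\mathbb Ef(X)-f(p)\le\frac{\mathbb E\langle q+u,w\rangle}\lambda\le\frac{2\sqrt\beta+\beta}{\lambda}\|q\|^2\le\frac{\|q\|^2}{2\lambda}=f_\lambda(y)-f(p).\qquad∎$$

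### A.2 Absorbing noise in flat directions

The next lemma resembles Young's inequality, but has $\sigma_\lambda^2$ in place of $\sigma^2$.

**Lemma 9.** *Let $\xi_1,\dots,\xi_k$ be the errors of successive means of $b$ fresh samples. The $i$-th batch is drawn at a square integrable point $x_i$ determined before that batch. Let $\zeta=\sum_ic_i\xi_i$ with deterministic real $c_i$. For every $t>0$ and every square integrable random point $X$, which may depend on all of the noise,*
$$\mathbb E\langle u(X),\zeta\rangle\le\frac1t\,\mathbb E\,\mathcal E(X)+\frac{t\sigma_\lambda^2}{2b}\sum_{i=1}^kc_i^2\,\mathbb E\|\nabla f(x_i)\|^2.$$

*Proof.* The function
$$h(z)=\lambda\big(f_\lambda(y+z/\lambda)-f_\lambda(y)\big)-\langle q,z\rangle$$
is convex and nonnegative, with $h(0)=0$. Since $y+r(X)/\lambda=X+\nabla f(X)/\lambda$, identity (5) gives $\nabla h(r(X))=u(X)$. Hence, for every outcome,
$$h(t\zeta)\ge h(r)+\langle u,t\zeta-r\rangle\ge t\langle u,\zeta\rangle-\mathcal E.\tag{8}$$
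By (1) and $\mathbb E\xi=0$, a single fresh sample at $x$ satisfies
$$\mathbb Eh(z+c\,\xi(x,\omega))\le h(z)+\tfrac12c^2\sigma_\lambda^2\|\nabla f(x)\|^2$$
for all $z$ and $c$. Apply this conditionally to the $kb$ samples in $t\zeta$, from the last to the first. Each sample of batch $i$ has coefficient $tc_i/b$, so
$$\mathbb Eh(t\zeta)\le\frac{t^2\sigma_\lambda^2}{2b}\sum_ic_i^2\,\mathbb E\|\nabla f(x_i)\|^2.$$
Combine this with (8). ∎

All iterates of Algorithm 1 are square integrable. Indeed, the number of steps is bounded, and $\mathbb E\|g(x,\omega)\|^2$ grows at most quadratically in $x$.

## Appendix B: Convergence proofs

### B.1 The lowest level

**Lemma 10.** *Let $0<\beta\le1/100$ and $\lambda\ge L/\beta$. Let $\bar g$ average $b\ge8\sigma_\lambda^2/\beta$ samples at $y$. Then $X=y-\bar g/\lambda$ is a $(\lambda,\beta)$-solver.*

*Proof.* Write $\bar g=\nabla f(y)+\xi$ and $\Delta=\nabla f(y)-q$. Then
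$$r=u-\Delta-\xi,\qquad\|\Delta\|\le L\|y-p\|\le\beta\|q\|.$$
Cocoercivity of $\nabla f$ gives $\langle u,w\rangle\ge(\lambda/L)\|u\|^2$, so $\|u\|^2\le\mathcal E/6$. Therefore
$$\mathcal E\le\tfrac32\|u\|^2+\tfrac12\|\Delta\|^2-\langle u,\xi\rangle\le\tfrac14\mathcal E+\tfrac12\beta^2\|q\|^2-\langle u,\xi\rangle.$$
Lemma 9 with $t=4$ gives
$$-\mathbb E\langle u,\xi\rangle\le\tfrac14\mathbb E\mathcal E+\tfrac14\beta(1+\beta)^2\|q\|^2.$$
It follows that $\mathbb E\mathcal E\le\big(\beta^2+\frac12\beta(1+\beta)^2\big)\|q\|^2\le\beta\|q\|^2$. Finally,
$$\|\mathbb Er\|\le\|\mathbb Eu\|+\|\Delta\|\le\big(\sqrt{\beta/6}+\beta\big)\|q\|\le\sqrt\beta\,\|q\|.\qquad∎$$

### B.2 From one level to the next

The loss of accuracy in the next lemma does not depend on $\theta$. This allows a large gap between consecutive levels.

**Lemma 11.** *Let $\mathsf P$ be a $(\Lambda,\beta)$-solver with $0<\beta\le1/100$. Let $0<\theta\le1/2$, $\rho=1-\theta$, $\lambda=\theta^2\Lambda$ and $\kappa\ge\max\{1,L/\lambda\}$. Choose positive integers*
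$$b\ge\frac{8\sigma_\lambda^2}{\theta\beta},\qquad N\ge\frac2\theta\log\frac\kappa{\theta\beta}.$$
*Starting from $x_0=y$ and $v_0=0$, iterate*
$$x_k'=\rho x_k+\theta y+v_k/\Lambda,\qquad x_{k+1}=\mathsf P(x_k'),\qquad v_{k+1}=\rho\big(v_k-\bar g(x_{k+1})\big),$$
*where $\bar g$ averages $b$ fresh samples. If $K$ is independent and uniform on $\{N+1,\dots,2N\}$, then $y\mapsto x_K$ is a $(\lambda,1000\beta)$-solver.*

*Proof.* **Set-up.** Let $p,q$ belong to $(\lambda,y)$. Write $u_k,w_k,\mathcal E_k$ for the corresponding quantities at $x_k$, and put
$$\phi_k=\lambda\big(f(x_k)-f(p)-\langle q,x_k-p\rangle\big).$$
Convexity gives
$$0\le\phi_k\le\langle u_k,w_k\rangle,\qquad\phi_{k+1}-\phi_k\le\langle u_{k+1},w_{k+1}-w_k\rangle.\tag{9}$$

Let $\xi_k=\bar g(x_k)-\nabla f(x_k)$. We split the velocity into signal and noise by setting
$$a_0=-q,\quad a_{k+1}=\rho a_k+\theta u_{k+1},\qquad\zeta_k=\sum_{i=1}^k\rho^{k+1-i}\xi_i.$$
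Induction shows that $v_k=-\frac\rho\theta(q+a_k)-\zeta_k$.

The residual of the inner solver is $s_k=\nabla f(x_{k+1})+\Lambda(x_{k+1}-x_k')$. Solving this identity for $x_{k+1}$ gives
$$w_{k+1}=\rho w_k+\theta q+\theta^2(v_k+s_k-q-u_{k+1}).$$
After substituting for $v_k$, the terms in $q$ cancel:
$$w_{k+1}=\rho w_k-\theta a_{k+1}+\theta^2(s_k-\zeta_k).\tag{10}$$

**Step 1: an inequality for every outcome.** Equation (10) implies
$$\rho(w_{k+1}-w_k)=-\theta w_{k+1}-\theta a_{k+1}+\theta^2(s_k-\zeta_k).$$
Squaring $\rho a_k=a_{k+1}-\theta u_{k+1}$ gives
$$\theta\langle u_{k+1},a_{k+1}\rangle=\tfrac12\|a_{k+1}\|^2+\tfrac{\theta^2}2\|u_{k+1}\|^2-\tfrac{\rho^2}2\|a_k\|^2.$$
Together with the last inequality in (9), these yield
$$\rho\phi_{k+1}+\theta\langle u_{k+1},w_{k+1}\rangle+\tfrac12\|a_{k+1}\|^2+\tfrac{\theta^2}2\|u_{k+1}\|^2\le\rho\phi_k+\tfrac{\rho^2}2\|a_k\|^2+\theta^2\langle u_{k+1},s_k-\zeta_k\rangle.$$
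By (9), we also have
$$\theta\langle u_{k+1},w_{k+1}\rangle\ge\tfrac\theta2\phi_{k+1}+\tfrac{\theta^2}2\langle u_{k+1},w_{k+1}\rangle.$$
Set $V_k=(1-\frac\theta2)\phi_k+\frac12\|a_k\|^2$. Since $\rho\le(1-\theta/2)^2$, we obtain
$$V_{k+1}+\tfrac{\theta^2}2\mathcal E_{k+1}\le\big(1-\tfrac\theta2\big)V_k+\theta^2\langle u_{k+1},s_k-\zeta_k\rangle.\tag{11}$$

**Step 2: the error of the inner solver.** Let $\mathbb E_k$ condition on everything before the call $\mathsf P(x_k')$. Put
$$q_k=\nabla f_\Lambda(x_k'),\qquad Q=\|q_k\|,\qquad U=\big(\mathbb E_k\|u_{k+1}\|^2\big)^{1/2}.$$
The solver property and (7), applied at $(\Lambda,x_k')$, give
$$\mathbb E_k\|\nabla f(x_{k+1})-q_k\|^2\le\mathbb E_k\langle\nabla f(x_{k+1})-q_k,s_k\rangle\le\beta Q^2,\qquad\|\mathbb E_ks_k\|\le\sqrt\beta\,Q.$$
The triangle inequality in $L^2$ shows that $\|q_k-q\|\le U+\sqrt\beta\,Q$. Since $\sqrt\beta\le1/10$, this implies $0.9\,Q\le\|q\|+U$. Thus
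$$\|\mathbb E_ks_k\|^2\le\beta Q^2\le\tfrac52\beta\big(\|q\|^2+U^2\big).\tag{12}$$
Splitting $u_{k+1}=(\nabla f(x_{k+1})-q_k)+(q_k-q)$, we conclude that
$$\begin{aligned}\mathbb E_k\langle u_{k+1},s_k\rangle&\le2\beta Q^2+\sqrt\beta\,QU\le4\beta Q^2+\tfrac18U^2\\&\le10\beta\|q\|^2+\tfrac14\mathbb E_k\mathcal E_{k+1}.\end{aligned}\tag{13}$$

**Step 3: the noise in the velocity.** Let $W_k=\sum_{i=1}^k\rho^{k-i}\,\mathbb E\|\nabla f(x_i)\|^2$. Lemma 9 with $t=8$ and $X=x_{k+1}$ gives
$$-\mathbb E\langle u_{k+1},\zeta_k\rangle\le\tfrac18\mathbb E\mathcal E_{k+1}+\frac{4\sigma_\lambda^2}bW_k\le\tfrac18\mathbb E\mathcal E_{k+1}+\tfrac{\theta\beta}2W_k.\tag{14}$$
By (7), moreover,
$$W_{k+1}\le\rho W_k+2\|q\|^2+2\,\mathbb E\mathcal E_{k+1}.\tag{15}$$

**Step 4: the Lyapunov sequence.** Define $\mathscr L_k=\mathbb EV_k+\theta^2\beta W_k$. Take expectations in (11), insert (13) and (14), and add $\theta^2\beta$ times (15). Since $\frac12-\frac14-\frac18-2\beta\ge\frac1{10}$,
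$$\mathscr L_{k+1}+\tfrac{\theta^2}{10}\,\mathbb E\mathcal E_{k+1}\le\big(1-\tfrac\theta2\big)\mathscr L_k+12\theta^2\beta\|q\|^2.\tag{16}$$
Put $B_k=(1-\frac\theta2)^k\mathscr L_0+24\theta\beta\|q\|^2$. Induction in (16) gives
$$\mathscr L_k+\tfrac{\theta^2}{10}\,\mathbb E\mathcal E_k\le B_k\qquad(k\ge1).\tag{17}$$
Smoothness implies
$$\tfrac12\|q\|^2\le\mathscr L_0\le\tfrac12(1+L/\lambda)\|q\|^2\le\kappa\|q\|^2.$$
By the choice of $N$, we therefore have $B_k\le25\theta\beta\|q\|^2$ for $k\ge N$. Also $N\theta\ge2\log200>10$. Summing (16) over $k=N,\dots,2N-1$ yields
$$\mathbb E\mathcal E_K\le\frac{10}{N\theta^2}\big(25\theta\beta+12N\theta^2\beta\big)\|q\|^2\le145\,\beta\|q\|^2.\tag{18}$$
This proves the first solver inequality.

**Step 5: the bias.** Since $\mathbb E\zeta_k=0$, equation (10) gives
$$\mathbb Ew_{k+1}=\rho\,\mathbb Ew_k+\theta\,\mathbb E[\theta s_k-a_{k+1}].$$
By Jensen's inequality, (12) and (17),
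$$\|\mathbb E[\theta s_k-a_{k+1}]\|^2\le4\mathscr L_{k+1}+5\theta^2\beta\big(\mathbb E\mathcal E_{k+1}+\|q\|^2\big)\le5B_{k+1}.$$
Convexity of the squared norm now gives
$$\|\mathbb Ew_{k+1}\|^2\le\rho\|\mathbb Ew_k\|^2+5\theta B_{k+1}.$$
We have $\|w_0\|^2=\|q\|^2\le2B_0$ and $\rho B_k\le(1-\frac\theta2)B_{k+1}$. Induction therefore shows that $\|\mathbb Ew_k\|^2\le10B_k$ for all $k$. In particular, $\|\mathbb Ew_K\|^2\le125\beta\|q\|^2$. With (7) and (18), we obtain
$$\|\mathbb Er(x_K)\|^2\le2\|\mathbb Eu_K\|^2+2\|\mathbb Ew_K\|^2\le540\,\beta\|q\|^2.$$
This proves the second solver inequality. ∎

### B.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We return to the parameters (3), for which $\theta\le10^{-3/2}$.

**Step 1: accuracy.** Lemma 10 shows that $\mathsf P_0$ is a $(\lambda_0,\beta)$-solver. The requirements on $b$ and $N$ in Lemma 11 weaken as its accuracy parameter grows. By induction, $\mathsf P_j$ is therefore a $(\lambda_j,10^{3j}\beta)$-solver for $0\le j\le J$. In particular, $\mathsf P_J$ is a $(\lambda,1/100)$-solver. Lemma 8 gives the claimed inequality.

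**Step 2: cost.** Put $\ell=7\log(\kappa/\beta)$. Since $1/\theta\le\sqrt{\kappa/\beta}$, we have $2N\le\ell/\theta$. The total number of batches drawn at level $j$ is at most
$$(2N)^{J-j+1}\le\ell^{J+1}\theta^{-1}\sqrt{\lambda_j/\lambda}.$$
Each has size $b_j\le8(1+\sigma_{\lambda_j}^2)/(\theta\beta)$. Because $\lambda\le\lambda_j\le L/\beta$ and the profile is nonincreasing,
$$\sqrt{\lambda_j/\lambda}\le\beta^{-1/2}\sqrt\kappa,\qquad(1+\sigma_{\lambda_j}^2)\sqrt{\lambda_j/\lambda}\le\beta^{-1/2}\,\mathcal C(\lambda).$$
Summing over the $J+1$ levels and using $\theta^{-2}=(\kappa/\beta)^{1/J}$ proves both counts. Finally,
$$\log\Gamma\le\frac{\log\kappa}J+O\big(J\log(2+J+\log\kappa)\big),$$
which gives the last assertion. ∎

*Proof of Theorem 3.* Let $x^*$ be the minimizer and $x=(y+x^*)/2$. Strong convexity gives
$$f(x)+\tfrac\mu2\|x-y\|^2=f(x)+\tfrac\mu8\|y-x^*\|^2\le\tfrac12\big(f(y)+f(x^*)\big).$$
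Apply Theorem 2 conditionally on $y=y_t$, and iterate. ∎

## Appendix C: Lower bounds

### C.1 Proof of Theorem 1

By Lemma 5(a), we may take $\sigma_\nu^2=\sqrt\gamma/(\gamma+\nu)\le1/(2\sqrt\nu)$. This gives the bound on $\mathcal C(\mu)$.

**Step 1: the mean dynamics.** The three coordinates evolve separately. Define
$$\psi(z)=(\eta+\alpha\rho)z-\eta\rho,\qquad\chi_c(z)=(z-1)(z-\rho)+c\,\psi(z).$$
Let $y_n$ be the coordinate of $x_n'$ with curvature $c$. Eliminating the velocity in (2) gives
$$\sum_{n\ge0}(\mathbb Ey_n)z^{-n}=\frac{z(z-\rho)}{\chi_c(z)}.$$
Since $\chi_c(\rho)=c\alpha\rho^2\ne0$, no nonzero root cancels. Thus all roots of $\chi_1,\chi_\gamma,\chi_\mu$ have modulus at most $1-\delta$.

We have $\chi_c(0)=\rho(1-c\eta)$. The bound $|\chi_1(0)|<1$ therefore gives $\rho\eta<2$. Let $z_1,z_2$ be the roots of $\chi_\mu$ and put $D=1-z_1z_2$. Then
$$\max\{\delta,1-\rho\}\le D\le|1-z_1|+|1-z_2|.$$
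Both terms on the right are at least $\delta$, so
$$\mu\psi(1)=|1-z_1|\,|1-z_2|\ge\delta D/2.\tag{19}$$

**Step 2: the noisy coordinate.** Take $c=\gamma$ and expand $\gamma\psi/\chi_\gamma=\sum_{k\ge1}t_kz^{-k}$. Then
$$y_n=\mathbb Ey_n-\gamma^{-1/4}\sum_{k<n}t_{n-k}Z_ky_k.$$
The terms $Z_ky_k$ are centered and orthogonal. Summing second moments gives
$$\sum_n\mathbb Ey_n^2=\sum_n(\mathbb Ey_n)^2+\gamma^{-1/2}\Big(\sum_kt_k^2\Big)\sum_n\mathbb Ey_n^2.$$
The left side is finite and $y_0=1$, so $\sum_kt_k^2<\sqrt\gamma$. The standard variance formula for a stable second-order linear filter reads
$$\sum_kt_k^2=\frac{\gamma^2}{2(1-\chi_\gamma(0))}\left(\frac{\psi(1)^2}{\chi_\gamma(1)}+\frac{\psi(-1)^2}{\chi_\gamma(-1)}\right).$$
Stability implies $\chi_\gamma(-1)>0$. Using $\chi_\gamma(1)=\gamma\psi(1)$ and $1-\chi_\gamma(0)\le D+2\gamma$, we obtain
$$\sqrt\gamma\,\psi(1)\le2(D+2\gamma).$$

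**Step 3: conclusion.** Combine this with (19), $D\ge\delta$ and $\mu=\gamma^{3/2}$. The result is $\delta\le4\gamma(1+2\gamma/\delta)$, which forces $\delta\le6\gamma$. ∎

### C.2 Proof of Theorem 4

Choose $\gamma\in[\lambda,L]$ with $n<\frac12(1+\sigma_\gamma^2)\sqrt{\gamma/\lambda}$, and set $k=\lfloor\sqrt{\gamma/\lambda}\rfloor\ge1$.

We use the construction of Nesterov (2004, Theorem 2.1.7). It is a convex $\gamma$-smooth quadratic on $\mathbb R^{2k+1}$ with minimizer $x^*\ne0$ and two properties:

- If $x$ is supported on the first $i$ coordinates, then $\nabla f(x)$ is supported on the first $i+1$.
- If $x$ is supported on the first $k$ coordinates, then $f(x)-f(x^*)\ge3\gamma\|x^*\|^2/(32(k+1)^2)$.

Let $\pi=1/(1+\sigma_\gamma^2)$. The estimator returns $\nabla f/\pi$ with probability $\pi$, and $0$ otherwise. Its variance is $\sigma_\gamma^2\|\nabla f\|^2$. The two monotonicity properties give
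$$\sigma_\gamma^2\,\frac{\gamma}{\gamma+\nu}\le\sigma_\gamma^2\min\{1,\gamma/\nu\}\le\sigma_\nu^2\qquad\text{for all }\nu>0.$$
By Lemma 5(a) with $M=\gamma I$, the prescribed family is therefore a profile for this problem.

The expected number of samples that are not erased is $n\pi<(k+1)/2$. By Markov's inequality, there are at most $k$ of them with probability at least $1/2$. On that event the output is supported on the first $k$ coordinates. Since $(k+1)^2\le4\gamma/\lambda$,
$$\mathbb Ef(X)-f(x^*)\ge\frac{3\lambda\|x^*\|^2}{256}\ge\frac{\lambda\|x^*\|^2}{100}.\qquad∎$$

## Appendix D: Proof of Lemma 5

The two monotonicity properties hold for nonnegative constants and for $\nu\mapsto c/(c+\nu)$ with $c\ge0$. They are preserved by nonnegative combinations and suprema. It remains to check (1). Write $G=\nabla f(x)$. If $G=0$, then $\xi=0$ almost surely, so assume $G\ne0$.

**(a)** Matrix inversion reverses order, so
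$$\Pi_\nu=I-\nu(\nabla^2f+\nu I)^{-1}\preceq M(M+\nu I)^{-1}.$$
Now use (6), Taylor's formula and $\mathbb E\xi=0$.

**(b)** Let $Y$ be a centered Gaussian with covariance $\Sigma\preceq cI$. Itô's formula and (6) give
$$\mathbb Ef_\nu(y+Y)-f_\nu(y)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2f_\nu(y+\sqrt s\,Y)\big)\,ds\le\frac{c\,\nu\,d_\nu}2.\tag{20}$$
Take $c=t^2\sigma^2\|G\|^2/m$.

**(c)** Decompose $Z=Z_1G/\|G\|+Z_\perp$, where $Z_1$ is standard normal and $Z_\perp$ is an independent Gaussian orthogonal to $G$. Then
$$\xi=(Z_1^2-1)G+Z_1\|G\|Z_\perp.$$
Applying (20) conditionally on $Z_1$ gives
$$\mathbb Ef_\nu(y+t\xi)\le\mathbb Ef_\nu\big(y+t(Z_1^2-1)G\big)+\tfrac12\nu t^2d_\nu\|G\|^2.$$
The variable $Z_1^2-1$ has mean $0$ and variance $2$. Since $f_\nu$ is $\nu$-smooth, the remaining expectation is at most $f_\nu(y)+\nu t^2\|G\|^2$.

**(d)** The function $c\mapsto c/(c+\nu)$ is concave and increasing. Jensen's inequality for the spectral measure of $\nabla^2f$ at $e_i$ gives $(\Pi_\nu)_{ii}\le L_i/(L_i+\nu)$. Put $y'=y-tG$, so that $y+t\xi=y'+tG_ie_i/\pi_i$ with probability $\pi_i$. By (6) and Taylor's formula along $e_i$,
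$$\mathbb Ef_\nu(y+t\xi)\le f_\nu(y')+t\langle\nabla f_\nu(y'),G\rangle+\frac{\nu t^2}2\sum_i\frac{L_i\,G_i^2}{\pi_i(L_i+\nu)}.$$
By convexity, the first two terms sum to at most $f_\nu(y)$. The last is at most $\frac12\nu t^2\sigma_\nu^2\|G\|^2$. ∎
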